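# FROM IDENTIFIABILITY TO POLYNOMIAL-TIME DEMIXING ON RANDOM SUPPORTS OF NEARLY LINEAR SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noiseless demixing of two signals that are sparse in two orthonormal bases of $\mathbb R^n$, with no bound on the coherence of the bases. Suppose that a random $n^{-o(1)}$ fraction of the basis vectors is linearly independent with probability at least $1/2$. This is necessary for any method to demix at that density. We show that a polynomial-time sequence of weighted $\ell_1$ programs then recovers, with high probability, every pair of signals on random supports of a smaller but still nearly linear size $n^{1-o(1)}$. The coefficients are arbitrary and may depend on the supports. The result holds for every real matrix under the same assumption. In particular, every real linear code of length $N$ and linear distance can be decoded from $N^{1-o(1)}$ errors with random positions and adversarial values.

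***Index Terms***— signal demixing, identifiability, subspace coherence, preconditioning, reweighted $\ell_1$ minimization.

## 1. INTRODUCTION

Suppose that we observe a mixture
$$z_0=x_0+y_0\in\mathbb R^n,\tag{1}$$
where $\Psi x_0$ and $\Phi y_0$ are sparse for two orthogonal matrices with rows $\psi_j^\top$ and $\phi_j^\top$. The standard way to separate the components is to solve
$$\min_{x,y}\ \|\Psi x\|_1+\lambda\|\Phi y\|_1\quad\text{s.t.}\quad x+y=z_0.\tag{P}$$

Guarantees for (P) rest on incoherence. The results for random supports in [2, 3] need $\max_{i,j}|\langle\psi_i,\phi_j\rangle|$ to be small, and the sharp bounds in [4] need randomly oriented bases. To pass the mutual coherence barrier, Zhou and Liang [1] introduced the *local subspace coherence* $\|P_{\mathcal X}\phi_j\|_2$, where $\mathcal X$ is spanned by the basis vectors active in $x_0$. For random signs, and $\phi_j$ active with probability $p_j$, their main condition is
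$$1-p_j\ \gtrsim\ \|P_{\mathcal X}\phi_j\|_2\log^2 n.\tag{2}$$
Later work treats non-uniform supports in incoherent dictionaries [5], and supports conditioned to contain no coherent pair [6]. Linear sparsity with arbitrary coefficients is known for random rows of a unitary matrix with flat entries [7].

All of these results keep strongly coherent vectors from being active together. A uniformly random support need not do so. If each $\psi_j$ is close to $\phi_j$, a support much larger than $\sqrt n$ contains many such pairs, and their contributions can almost cancel. The signal may still be identifiable. This raises the question of whether coherence is a barrier to efficient demixing, or only to (P).

A related line of work considers general matrices. Finding sparsest representations is NP-hard in the worst case [8], while preconditioning helps for structured designs [9]. The closest result to ours is due to Chandrasekaran, Meka and Stavropoulos [10]. For an arbitrary design and a random support of size $k$, they obtain prediction error $\epsilon$ from about $k^4/\epsilon^2$ noisy measurements. This does not give exact recovery. We know of no polynomial-time guarantee for exact recovery of arbitrary coefficients beyond sparsity $\sqrt n$ that is free of coherence, conditioning and structural assumptions.

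We show that coherence is not a computational barrier at sparsity $n^{1-o(1)}$. Our contributions are as follows: 1) identifiability alone yields an inner product in which large coherences between small sets of columns are confined to a sparse graph; 2) this graph leads to a reweighted $\ell_1$ algorithm that recovers all signals on a random support; 3) examples show that the algorithm succeeds where (P) fails for every $\lambda$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $O(\cdot)$ hides universal constants.

## 2. PRELIMINARY

With $A=[\Psi^\top,\Phi^\top]$ and $\theta=(\Psi x_0;\Phi y_0)$, eq. (1) reads $z_0=A\theta$. We allow any matrix $A\in\mathbb R^{n\times N}$ with $n\le N$, $N\ge 2$ and columns $a_j$. For $U\subseteq[N]$, let $\mathcal W_U=\operatorname{span}\{a_j:j\in U\}$, and let $P_U$ be the orthogonal projection onto it. The vector $\theta_U$ equals $\theta$ on $U$ and is zero elsewhere.

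**Assumption 1.** *For some $q\in(0,1]$:*

1. *A random set that contains each index independently with probability $q$ indexes linearly independent columns with probability at least $1/2$.*
2. *The set $S$ contains each $j$ independently with probability $p_j$, and $\theta$ is any vector supported in $S$.*

Assumption 1.1 is necessary for any decoder to recover all signals on a support of density $q$ with probability $1/2$. It says nothing about angles or singular values. It also tolerates some exact dependencies, such as a vector shared by the two bases.

**Definition 1.** *The subspace coherence of $U,V\subseteq[N]$ is $\mu(U,V):=\|P_UP_V\|$.*

When $V$ is a single index, this is the local subspace coherence of [1]. We will often use the following fact, obtained by expanding the square. If $|\langle v_i,v_j\rangle|\le \|v_i\|\|v_j\|/(2k)$ for all distinct $i,j\in[k]$, then
$$\sum_i\|v_i\|^2\le2\Big\|\sum_iv_i\Big\|^2,\qquad \sum_i\|v_i\|\le\sqrt{2k}\,\Big\|\sum_iv_i\Big\|.\tag{3}$$

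## 3. MAIN RESULT AND DISCUSSION

**Theorem 1.** *There are a universal constant $C_0$ and a randomized algorithm with input $(A,q,z_0)$ such that the following holds. Suppose that Assumption 1 holds and that, for all $j$,*
$$p_j\le e^{-C_0\tau},\qquad \tau:=(\log N)^{9/10}\big(\log(2/q)\big)^{1/10}.\tag{4}$$
*Then, with probability at least $1-e^{-\tau}$ over $S$ and the random choices of the algorithm, it returns $\theta$ from $z_0=A\theta$ simultaneously for all $\theta$ supported in $S$.*

*On rational input, the running time is polynomial in the input length. On real input, it uses $\operatorname{poly}(N,L)$ arithmetic operations, comparisons and linear programs of size $\operatorname{poly}(N)$, where all nonzero minors of $[A,z_0]$ have modulus in $[2^{-L},2^L]$.*

*Outline of the proof.* We change the inner product so that no direction is close to the spans of many disjoint small sets. Coherence between small sets is then described by a sparse graph, in which $S$ has small components. We replace each small connected set by an orthogonal basis of its span, which removes cancellation inside that set. The algorithm alternates between a weighted $\ell_1$ program over these bases and a local least-squares update of the support. Each round halves an error measure. Section 4 gives the full proof. □

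If $q=N^{-o(1)}$, then $\tau=o(\log N)$ and $\tau\to\infty$. This gives the following consequence.

**Corollary 1.** *Consider any sequence of pairs of orthonormal bases of $\mathbb R^n$. Suppose that some decoder, efficient or not, recovers all signals on a Bernoulli support of density $n^{-o(1)}$ with probability at least $1/2$. Then the algorithm of Theorem 1 does so, at a possibly smaller density $n^{-o(1)}$, with probability $1-o(1)$.*

**Example 1.** *Bases in general position.*

Suppose that every set of at most $cN$ columns is independent. By Markov's inequality, Assumption 1.1 holds with $q=c/2$. For fixed $c$, Theorem 1 then allows expected total sparsity
$$N\exp\big(-C_c(\log N)^{9/10}\big),\tag{5}$$
however ill-conditioned these sets are. Here $C_c$ depends only on $c$.

**Example 2.** *Nearly aligned bases.*

Let $\Psi=I$, and let $\Phi\in SO(n)$ have no vanishing minor and satisfy $\|\Phi-I\|\le1/(2\sqrt n)$. Such matrices exist because each minor is a nonzero analytic function on the connected group $SO(n)$. Any $n$ columns of $A$ are independent, so eq. (5) applies.

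In contrast, for large $n$ condition (2) fails as soon as $x_0\ne0$, and (P) itself fails just above sparsity $\sqrt n$. Indeed, suppose that $(\Psi x_0)_j>0>(\Phi y_0)_j$. Since $\|\phi_j-\psi_j\|_1\le1/2$, the feasible pair $(x_0-t\phi_j,\ y_0+t\phi_j)$ decreases both terms of (P) for small $t>0$. With independent random signs and density $p\gg n^{-1/2}$, such an index exists with probability $1-o(1)$. Then (P) fails for every $\lambda$.

**Example 3.** *A known subspace.*

Let $x_0$ be any vector in a known subspace $\mathcal X\subseteq\mathbb R^N$, and let $y_0$ be sparse in the standard basis. Take $A$ with kernel $\mathcal X$, so that $A(x_0+y_0)=Ay_0$. Assumption 1.1 says that the code $\mathcal X$ corrects random erasures at rate $q$ with probability at least $1/2$. If this holds with $q=N^{-o(1)}$, the code can be decoded in polynomial time from $N^{1-o(1)}$ randomly placed errors with adversarial values.

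A reduction from errors to erasures is known for Reed–Muller codes through their algebraic structure [11]. For general codes over finite fields, decoding at such noise rates is conjectured to be hard [12].

Theorem 1 does not subsume [1], which allows one unknown support to be fixed and the other to be dense. It also makes no claim about noise, and its constants are too large for practical use.

## 4. ALGORITHM AND PROOF

### 4.1. Parameters

Let $d$ be the largest integer with $d\ge0$ and $(2/q)^{d^{10}}\le N$, and let $p=\max_jp_j$. Then $d\tau\le\log N<(d+1)\tau$.

If $2(d+1)\le C_0$, then $Np\le e^{-\tau}$. The set $S$ is empty with the required probability, and the algorithm returns $0$. By taking $C_0$ large, we may therefore assume that $d$ exceeds any fixed constant and that $p\le N^{-100/d}$. It suffices to bound the failure probability by $N^{-1/d}$. Set
$$s=2d,\quad K=d^5,\quad \rho=8sK,\quad r=3\rho,\quad \delta=d^{-10},\quad \varepsilon=\lceil\log_2N\rceil^{-4},$$
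$$\Lambda=24(2/q)^s,\qquad \kappa=4s^5\Lambda/\varepsilon^2,\qquad \Delta=\kappa^{2s},\qquad D=\Delta^{3r}.$$
Since $d^{10}\le\log_2N$, we have $\log\log N=O(d^{-9}\log N)$. Hence $\log\kappa=O(d^{-9}\log N)$ and $\log D=O(d^{-2}\log N)$. In particular,
$$D^{10}\le N^{1/d},\qquad \varepsilon^{-2}\le D,\qquad sq^{-s}\le D.\tag{6}$$

### 4.2. Preconditioning

The first lemma uses a rescaling in the spirit of Forster's transform [13] and its extension to subspaces [14]. Its sampling step is a Euclidean version of an idea of Katz and Trevisan [15].

**Lemma 1.** *With probability at least $1-1/N$, one can efficiently compute a matrix $M$ with $\|M\|\le1$ and $\|M^{-1}\|\le2^{O(N+L)}$ such that, after $A$ is replaced by $MA$,*
$$\Big\|\sum_{U\in\mathcal U}P_U\Big\|\le\Lambda$$
*for every family $\mathcal U$ of disjoint nonempty sets of size at most $s$.*

*Proof.* Draw $N^5$ independent pairs $(R,R')$ of disjoint sets, placing each index in $R$ with probability $q/2$ and in $R'$ with probability $q/2$. Retain the pairs for which $R\cup R'$ indexes independent columns. For $|U|\le s$, put
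$$X_U(R)=(2/q)^{|U|}\mathbf 1\{U\subseteq R\}-1.$$
Then $|X_UX_V|\le N$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-1/N$:

- At least a third of the pairs are retained.
- For all $U,V$ of size at most $s$, the averages of $X_U(R)X_V(R)$ and $X_U(R')X_V(R')$ over all drawn pairs are within $1/N$ of their expectations.

Write $\operatorname{Gr}(U)$ for the Gram determinant of the columns in $U$. Averaging over retained pairs, define
$$\Sigma=\operatorname{avg}(P_R+P_{R'}),\qquad \varphi=\operatorname{avg}\log\frac{\operatorname{Gr}(R)\operatorname{Gr}(R')}{\operatorname{Gr}(R\cup R')}.$$
Fischer's inequality gives $\varphi\ge0$. Initially $\varphi=O(N+L)$, by the Cauchy–Binet formula.

While $\|\Sigma\|>3/2$, find a unit vector $v$ with $v^\top\Sigma v\ge7/5$ and replace $A$ by $(I-vv^\top/10)A$. The power method followed by rounding gives such a $v$ proportional to an integer vector with $O(\log N)$-bit entries. The update multiplies $\operatorname{Gr}(U)$ by $1-0.19\|P_Uv\|^2$. It therefore changes $\varphi$ by at most
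$$-0.19\cdot\tfrac75-\log0.81<-0.05.$$
So the loop ends after $O(N+L)$ steps. Let $M$ be the product of the updates.

Now let $\nu>0$ be the top eigenvalue of $\sum_{\mathcal U}P_U$, with unit eigenvector $v$. Put $v_U=P_Uv/\nu$, so that $\sum v_U=v$ and $\sum\|v_U\|^2=1/\nu$. The vector $v+\sum_UX_U(R)v_U$ lies in $\mathcal W_R$. Hence
$$\operatorname{dist}(v,\mathcal W_R)^2\le\sum_{U,V\in\mathcal U}X_U(R)X_V(R)\langle v_U,v_V\rangle.$$
The variables $X_U$, $U\in\mathcal U$, are independent and centered, with variance at most $(2/q)^s$. As $|\mathcal U|\le N$, the average of the right side over all drawn pairs is at most
$$\frac{(2/q)^s}{\nu}+\frac1N\Big(\sum_U\|v_U\|\Big)^2\le\frac{2(2/q)^s}{\nu}.$$
The same holds for $R'$. Restricting to retained pairs gives $\frac12\le2-v^\top\Sigma v\le12(2/q)^s/\nu$, so $\nu\le\Lambda$. □

From now on, $A$ and $z_0$ denote $MA$ and $Mz_0$. This changes neither $\theta$ nor any linear dependency.

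Suppose that a family $\mathcal U$ of sets of size at most $s$ covers each index at most $t$ times. Greedy coloring splits it into at most $st$ disjoint families, so
$$\Big\|\sum_{U\in\mathcal U}P_U\Big\|\le st\Lambda.\tag{7}$$

### 4.3. The coherence graph

Two vertex sets of a graph *touch* if they intersect or are joined by an edge. Otherwise they are *separated*.

**Lemma 2.** *One can efficiently construct a graph on $[N]$ of maximum degree at most $\Delta$ such that $\mu(U,V)\le\varepsilon$ for all separated sets $U,V$ of size at most $s$.*

*Proof.* Let $\varepsilon_0=\varepsilon/(2s)$. Call $U,V$ *linked* if $\operatorname{tr}(P_UP_V)>\varepsilon_0^2$. Unlinked sets have coherence at most $\varepsilon_0$.

Define *clusters* recursively. Singletons are clusters, and the union of two disjoint linked clusters is a cluster if it has size at most $s$. Let $n_t$ be the largest number of clusters of size $t$ that contain a common index. By eq. (7), a given cluster is linked to at most $s^2n_b\Lambda/\varepsilon_0^2=\kappa n_b/s$ clusters of size $b$. Thus
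$$n_t\le\frac\kappa s\sum_{a=1}^{t-1}n_an_{t-a},$$
and induction gives $n_t\le\kappa^{t-1}$.

Join distinct indices $i,j$ if some cluster containing $i$ is linked to some cluster containing $j$. The degree is at most $\kappa\sum_{a,b\le s}n_an_b\le\Delta$. There are at most $N\Delta$ clusters, so the construction takes polynomial time.

Let $U,V$ be separated. Starting from singletons and merging linked parts, partition each of them into pairwise unlinked clusters. No part of $U$ is linked to a part of $V$. Expand $u\in\mathcal W_U$ and $v\in\mathcal W_V$ along these partitions. Then eq. (3) gives $|\langle u,v\rangle|\le2s\varepsilon_0\|u\|\|v\|$. □

Near-orthogonality of separated clusters is known for Vandermonde matrices, whose nodes come with a geometry [16]. Lemma 2 constructs such a geometry from identifiability. Steps, balls and components now refer to this graph.

For each connected set $B$ with $|B|\le s$, choose an orthogonal basis of $\mathcal W_B$ whose vectors have lengths in $[1/2,1]$. Call these vectors *atoms*. Atom $g_\alpha$ is located at its set $B_\alpha$, and we write $\alpha\sim U$ if $B_\alpha$ touches $U$. Let $G$ be the matrix whose columns are all the atoms. If $v=\sum c_\alpha g_\alpha$ is an expansion in the atoms of $B$, then
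$$\|c\|\le2\|v\|,\qquad \|c\|_1\le2\sqrt s\,\|v\|,\qquad \|v\|\le2\sqrt s\max_{B_\alpha=B}|\langle g_\alpha,v\rangle|.\tag{8}$$

A vertex lies in at most $\Delta^{2s}$ connected sets of size at most $s$, as one sees by traversing spanning trees. Together with eq. (7), this shows that $D$ bounds each of the following:

- the size of a ball of radius $2r$;
- the number of atoms within $r$ steps of a vertex;
- the squared norm $\|G\|^2$.

In particular, there are at most $N^2$ atoms.

### 4.4. The algorithm

Call $T\subseteq[N]$ *admissible* if every ball of radius $s$ contains at most $d$ of its points. Its components then have size at most $d$. Let $\mathcal A_T$ index the atoms of these components. With $\gamma=1/(16d^2)$, consider the linear program
$$\min_w\ \gamma\sum_{\alpha\in\mathcal A_T}|w_\alpha|+\sum_{\alpha\notin\mathcal A_T}|w_\alpha|\quad\text{s.t.}\quad Gw=z_0.\tag{9}$$
Iterating weighted $\ell_1$ programs goes back at least to [17]. Our update of the weights uses the following notions.

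Given $w$, the *mass* $m_j$ of a vertex is the sum of $|w_\alpha|$ over atoms within $s$ steps of $j$. A *chain* is a sequence of vertices in which consecutive terms are at most $4s$ steps apart. A vertex $j$ is a *peak* if every chain that starts at $j$ and uses only vertices of mass at least $m_j$ stays within $\rho$ steps of $j$. The *cells* are the classes of peaks connected by chains of peaks.

Each cell lies within $\rho$ steps of its lightest vertex. Distinct cells are more than $4s$ steps apart. Peaks and cells can be found by graph search.

---

**Algorithm 1** Demixing by reweighting clusters

1. Precondition $A$ and $z_0$, build the graph and the atoms, and set $T=\emptyset$.
2. Compute a minimizer $w$ of eq. (9).
3. If $w$ is supported in $\mathcal A_T$, return the vector $\hat\theta$ supported in $T$ that satisfies $A\hat\theta_B=\sum_{B_\alpha=B}w_\alpha g_\alpha$ for each component $B$ of $T$.
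4. For each cell $Y$, form $\hat b_Y=\sum_{\alpha\sim Y}w_\alpha g_\alpha$. Among subsets of $Y$ that index at most $d$ independent columns, choose $T_Y$ to minimize $\operatorname{dist}(\hat b_Y,\mathcal W_{T_Y})$.
5. Replace $T$ by $T'=\bigcup_YT_Y$ and return to step 2.

---

Step 4 examines at most $(D+1)^d\le N$ subsets per cell. A ball of radius $s$ meets at most one cell. Hence $T'$ is admissible, and each of its components indexes independent columns.

### 4.5. Properties of the random support

Let $H$ be the local part of $G^\top G$. That is, $H_{\alpha\beta}=\langle g_\alpha,g_\beta\rangle$ if $\beta\sim B_\alpha$, and $H_{\alpha\beta}=0$ otherwise. Define
$$\xi_j(h)=\max\{|(Hh)_\alpha|:\ B_\alpha\text{ is within }r\text{ steps of }j\},$$
with an empty maximum equal to zero. If $B$ is connected, has size at most $s$, and is within $r$ steps of $j$, then eq. (8) gives
$$\Big\|P_B\sum_{\beta\sim B}h_\beta g_\beta\Big\|\le2\sqrt s\,\xi_j(h).\tag{10}$$

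A *circuit* is a minimal dependent set of columns. Part (i) below is the familiar fact that sparse random errors form small clusters (see, e.g., [18]). Part (iii) uses Maurey's empirical method, as in [19].

**Lemma 3.** *With probability at least $1-N^{-2}-N^{-99/d}$:*

*(i) every ball of radius $2r$ contains at most $d$ points of $S$;*

*(ii) $S$ meets no circuit of size at most $s$;*

*(iii) $\sum_{j\in S}\xi_j(h)\le\delta\|h\|_1$ for all $h\in\ker G$.*

*Proof.* Part (i) fails with probability at most $N(Dp)^d\le N^{-98}$.

For (ii), take a maximal family of disjoint circuits of size at most $s$, and suppose it has $t$ members. Assumption 1.1 gives $(1-q^s)^t\ge1/2$, so $t\le q^{-s}$. Every circuit of size at most $s$ meets this family. It is also connected, by Lemma 2 and eq. (3). Thus all such circuits together cover at most $stD\le D^2$ vertices, and (ii) fails with probability at most $pD^2\le N^{-99/d}$.

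For (iii), put $F=G^\top G-H$, and define the seminorm $\zeta_j$ like $\xi_j$, with $F$ in place of $H$. Let $f_{j\beta}=\zeta_j(e_\beta)$, where $e_\beta$ is a coordinate vector. Each atom is within $r$ steps of at most $D$ vertices. Lemma 2 and $\|G\|^2\le D$ therefore give
$$f_{j\beta}\le\varepsilon,\qquad\sum_jf_{j\beta}^2\le D^2.$$
Set $\delta_0=\sqrt{8c_1d}\,\varepsilon\log N$, where the universal constant $c_1\ge1$ is fixed below. We use two events.

*(a) For every $\beta$, we have $\sum_{j\in S}f_{j\beta}^2\le5\varepsilon^2\log N$.*

Indeed, $\mathbb E\exp(\varepsilon^{-2}\sum_{j\in S}f_{j\beta}^2)\le\exp(2pD^2/\varepsilon^2)\le e$. So (a) fails with probability at most $eN^{-3}$.

*(b) For every integer $u\in[d,N]$ and every average $\tilde h$ of $\lfloor u/d\rfloor$ signed coordinate vectors, the set $E=\{j:\zeta_j(\tilde h)\ge\delta_0/(2u)\}$ satisfies $|E|>uD^5$ or $|E\cap S|<u/2$.*

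For a fixed set of size at most $uD^5$, the probability of containing at least $u/2$ points of $S$ is at most $(2eD^5p)^{u/2}\le N^{-40u/d}$. There are at most $N^{3u/d}$ choices of $\tilde h$. So (b) fails with probability at most $N^{-36}$.

Assume (a) and (b), and let $Gh=0$ with $\|h\|_1=1$. Then $Hh=-Fh$, so $\xi_j(h)=\zeta_j(h)\le\varepsilon$. Each atom touches at most $D$ atoms, so
$$\sum_j\xi_j(h)\le D\|Hh\|_1\le D^2.$$
Suppose that $u$ indices in $S$ satisfy $\xi_j(h)>\delta_0/u$. Since $\delta_0\ge d\varepsilon$, we have $u\ge d$.

Draw $k=\lfloor u/d\rfloor$ indices independently with probabilities $|h_\beta|$. Let $\tilde h$ be the average of the corresponding vectors $\operatorname{sgn}(h_\beta)e_\beta$, and put $\omega_j=\zeta_j(\tilde h-h)$. Symmetrization and the standard bound for the maximum of at most $N$ Rademacher sums give
$$\mathbb E\,\omega_j^2\le\frac{O(\log N)}k\sum_\beta|h_\beta|f_{j\beta}^2.$$
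By Markov's inequality, for a universal $c_1$ some outcome satisfies both
$$\sum_{j\in S}\omega_j^2\le\frac{c_1d\varepsilon^2\log^2N}{u}=\frac{\delta_0^2}{8u},\qquad \sum_j\omega_j^2\le\frac{c_1dD^2\log N}{u}.$$
At most $u/2$ indices in $S$ have $\omega_j>\delta_0/(2u)$. Hence $|E\cap S|\ge u/2$. On the other hand, each $j\in E$ has $\xi_j(h)\ge\delta_0/(4u)$ or $\omega_j\ge\delta_0/(4u)$. Therefore
$$|E|\le 4uD^2/\varepsilon+2uD^2/\varepsilon^2\le uD^5,$$
contradicting (b).

Thus the $u$-th largest value of $\xi_j(h)$ on $S$ is at most $\delta_0/u$. Summing over $u$ gives $\sum_{j\in S}\xi_j(h)\le\delta_0(1+\log N)\le1/\log_2N\le\delta$. □

### 4.6. One round of the algorithm

The rest of the argument is deterministic. Fix $S$ satisfying (i)–(iii), any $\theta$ supported in $S$, and an admissible $T$.

Components of $S\cup T$ have size at most $s$, because a connected set of $s+1$ points would lie in a ball of radius $s$. Call a component *active* if it meets $S$. Put $b_C=A\theta_C$ and define
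$$\operatorname{err}(T)=\sum_C\operatorname{dist}(b_C,\mathcal W_{T\cap C}),$$
where $C$ ranges over the active components.

We compare the solution of eq. (9) with a reference vector $w^*$. For each active $C$, expand $P_{T\cap C}b_C$ in the atoms of the components of $T$ inside $C$. Expand the remainder $b_C-P_{T\cap C}b_C$ in the atoms of $C$. This remainder is zero if $C\subseteq T$. Let $w^*$ collect all these coefficients.

Then $Gw^*=z_0$. Since distinct components are separated, eqs. (3) and (8) give, for each active $C$,
$$\sum_{\beta\sim C}w^*_\beta g_\beta=b_C,\qquad\sum_{B_\beta\subseteq C}|w^*_\beta|\le5\sqrt s\,\|b_C\|.\tag{11}$$
Let $w$ be any minimizer of eq. (9). Write $h=w-w^*\in\ker G$ and $\xi_j=\xi_j(h)$.

**Lemma 4.** $\|h\|_1\le160\,d^2\sqrt s\,\operatorname{err}(T)$.

*Proof.* Let $I$ index the atoms of $\mathcal A_T$ that lie in active components. Let $J=\mathcal A_T\setminus I$, and let $Q$ be the complement of $\mathcal A_T$. Then $w^*_J=0$, and $\eta:=\|w^*_Q\|_1\le2\sqrt s\operatorname{err}(T)$. Optimality of $w$ gives
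$$\gamma\|h_J\|_1+\|h_Q\|_1\le\gamma\|h_I\|_1+2\eta.\tag{12}$$
In particular, $\|h\|_1\le2\|h_I\|_1+32d^2\eta$.

Two distinct atoms of $\mathcal A_T$ are either orthogonal or separated. So for $\alpha\in I$,
$$\tfrac14|h_\alpha|\le|(Hh)_\alpha|+\sum_{\beta\in Q,\ \beta\sim B_\alpha}|h_\beta|.$$
Each active component contains at most $s$ atoms of $I$. By admissibility, each atom touches at most $d$ components of $T$, and hence at most $d^2$ atoms of $I$. Summing over $\alpha\in I$ and using (iii) and eq. (12), we get
$$\tfrac14\|h_I\|_1\le s\delta\|h\|_1+d^2\|h_Q\|_1\le\big(2s\delta+\tfrac1{16}\big)\|h_I\|_1+(32s\delta+2)d^2\eta.$$
Since $32s\delta\le1$, it follows that $\|h_I\|_1\le24d^2\eta$ and $\|h\|_1\le80d^2\eta$. □

The support update gains more than the linear program loses.

**Lemma 5.** *The set $T'$ produced from $w$ satisfies $\operatorname{err}(T')\le O(d^{-3})\|h\|_1$.*

*Proof.* For $i\in S$, let $\sigma_i$ be the sum of $|h_\beta|$ over atoms within $r$ steps of $i$. By (i),
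$$\sum_{i\in S}\sigma_i\le d\|h\|_1.\tag{13}$$
Call an active component of $S\cup T$ *covered* if all its vertices are peaks, and *missed* otherwise. A covered component lies in a single cell.

*Step 1: missed components are small.* Let $C$ be missed. Choose $i\in C\cap S$ and a vertex $j\in C$ that is not a peak. Some chain from $j$ uses only vertices of mass at least $m_j$ and goes more than $\rho=8sK$ steps away from $j$. For $k=1,\dots,K$, let $j_k$ be its first vertex at least $8sk$ steps from $j$. This vertex is fewer than $8sk+4s$ steps from $j$. Hence the $j_k$ are more than $4s$ steps apart, and all lie within $\rho+5s$ steps of $i$.

An atom or an active component is within $s$ steps of at most one $j_k$. By (i), at most $d$ active components are within $s$ steps of some $j_k$. So for at least $K-d$ values of $k$, the mass $m_{j_k}$ counts only atoms with $w^*_\beta=0$, that is, with $w_\beta=h_\beta$. These sets of atoms are disjoint, and therefore
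$$m_j\le\frac{\sigma_i}{K-d}\le\frac{2\sigma_i}K.$$

By eq. (11), $b_C=\sum_{\beta\sim C}(w_\beta-h_\beta)g_\beta$. Every atom in this sum is within $s$ steps of $j$. Applying $P_C$ and eq. (10) gives $\|b_C\|\le m_j+2\sqrt s\,\xi_i$. Distinct components use distinct indices $i$, so
$$\mathcal M:=\sum_{C\text{ missed}}\|b_C\|\le\Big(\frac{2d}K+2\sqrt s\,\delta\Big)\|h\|_1\le3d^{-4}\|h\|_1.\tag{14}$$

*Step 2: covered components are fitted accurately.* Consider only cells $Y$ that contain a covered component. Let $S_Y$ consist of the points of $S$ in the covered components inside $Y$, and choose $i\in S_Y$. The cell lies within $2\rho$ steps of $i$, so $|S_Y|\le d$. We have
$$\hat b_Y-A\theta_{S_Y}=v_Y+u_Y,\qquad u_Y=\sum_{\beta\sim Y}h_\beta g_\beta,$$
where $v_Y$ sums $w^*_\beta g_\beta$ over atoms that touch $Y$ and lie in missed components. An atom touches at most one cell. Thus eq. (11) gives $\sum_Y\|v_Y\|\le5\sqrt s\,\mathcal M$.

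Let $U=S_Y\cup T_Y\subseteq Y$, which has size at most $s$. For a component $B$ of $U$, split $u_Y$ into the atoms that touch $B$ and those separated from it. Eq. (10) and Lemma 2 give $\|P_Bu_Y\|\le2\sqrt s\,\xi_i+\varepsilon\sigma_i$. By eq. (3), $\|P_Uu_Y\|\le\sqrt{2s}\max_B\|P_Bu_Y\|$. Hence
$$\eta_Y:=\|P_U\hat b_Y-A\theta_{S_Y}\|\le\|v_Y\|+\sqrt{2s}\,\big(2\sqrt s\,\xi_i+\varepsilon\sigma_i\big).$$
Summing over cells, and using (iii), (13) and (14), we obtain
$$\sum_Y\eta_Y\le O(d^{-7/2})\|h\|_1.\tag{15}$$

A maximal independent subset of $S_Y$ is a candidate in step 4 of the algorithm. Both $\mathcal W_{S_Y}$ and $\mathcal W_{T_Y}$ lie in $\mathcal W_U$, so Pythagoras' theorem gives
$$\operatorname{dist}(P_U\hat b_Y,\mathcal W_{T_Y})\le\operatorname{dist}(P_U\hat b_Y,\mathcal W_{S_Y})\le\eta_Y.$$
Thus some $x^Y$ supported in $T_Y$ satisfies $\|A(\theta_{S_Y}-x^Y)\|\le2\eta_Y$.

*Step 3: summation.* Consider the seminorm $\|y\|_*=\sum_{C'}\|Ay_{C'}\|$, where $C'$ ranges over the components of $S\cup T'$. If $y$ is supported on at most $s$ points of $S\cup T'$, then Lemma 2 and eq. (3) give $\|y\|_*\le\sqrt{2s}\,\|Ay\|$. Apply this to each term on the right side of
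$$\theta-\sum_Yx^Y=\sum_Y(\theta_{S_Y}-x^Y)+\sum_{C\text{ missed}}\theta_C.$$
Since $\sum_Yx^Y$ is supported in $T'$, we get
$$\operatorname{err}(T')\le\Big\|\theta-\sum_Yx^Y\Big\|_*\le\sqrt{2s}\,\Big(2\sum_Y\eta_Y+\mathcal M\Big).$$
Eqs. (14) and (15) finish the proof. □

### 4.7. Proof of Theorem 1

Lemmas 1 and 3 hold together with probability at least $1-N^{-1/d}$, and this event does not depend on $\theta$. On it, Lemmas 4 and 5 give
$$\operatorname{err}(T')\le O(d^{-1/2})\operatorname{err}(T)\le\tfrac12\operatorname{err}(T).\tag{16}$$

*The algorithm stops exactly when $\operatorname{err}(T)=0$.* If $\operatorname{err}(T)=0$, then Lemma 4 gives $w=w^*$, which is supported in $\mathcal A_T$. Conversely, suppose that $w$ is supported in $\mathcal A_T$. For active $C$, the vector $\sum_{\beta\sim C}w_\beta g_\beta$ then lies in $\mathcal W_{T\cap C}$. Its difference from $b_C$ is $\sum_{\beta\sim C}h_\beta g_\beta\in\mathcal W_C$. By eq. (10), (iii) and Lemma 4,
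$$\operatorname{err}(T)\le2\sqrt s\,\delta\|h\|_1\le O(d^{-7})\operatorname{err}(T),$$
which forces $\operatorname{err}(T)=0$.

*The output is $\theta$.* Suppose that $\operatorname{err}(T)=0$. For each active $C$, write $b_C=Ax$ with $x$ supported in $T\cap C$. The kernel vector $\theta_C-x$ has at most $s$ nonzero entries, and each index in its support belongs to a circuit inside that support. By (ii), it vanishes on $S$. So $\theta$ is supported in $T$.

By eq. (3), the decomposition of $b_C$ along the components of $T$ is unique. Hence $\sum_{B_\alpha=B}w^*_\alpha g_\alpha=A\theta_B$ for each component $B$ of $T$. The columns in $B$ are independent, so $\hat\theta=\theta$.

*The number of rounds.* There are finitely many sets $T$, so eq. (16) forces termination for every real $\theta$ supported in $S$. In particular, the columns in $S$ are independent. Cramer's rule then shows that nonzero entries of $\theta$ have modulus in $[2^{-2L},2^{2L}]$. Thus $\operatorname{err}(\emptyset)\le2^{O(N+L)}$.

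If $\operatorname{err}(T)>0$, some active component $C$ contains an index $j\notin T$ with $\theta_j\ne0$. Then
$$\operatorname{err}(T)\ge|\theta_j|\operatorname{dist}(a_j,\mathcal W_{C\setminus\{j\}}).$$
The distance is nonzero by (ii). Before preconditioning, its square is a ratio of nonzero Gram determinants. With the bound on $\|M^{-1}\|$, this gives $\operatorname{err}(T)\ge2^{-O(N+L)}$. So there are $O(N+L)$ rounds.

*Bit complexity.* For rational input, $M$ has polynomial bit length by construction. So do the atoms, which are obtained by Gram–Schmidt orthogonalization and scaling by powers of two. Only the set $T$ passes from one round to the next, so bit lengths do not grow. Each round therefore takes polynomial time. Outside the good event, we halt the algorithm if it exceeds the resulting time bound. □

## 5. CONCLUSION

For noiseless signals on random supports, identifiability at density $N^{-o(1)}$ implies polynomial-time exact demixing at a density that is still $N^{-o(1)}$. No condition on coherence, signs or magnitudes is needed. The proof keeps the local view of coherence proposed in [1], but locates and resolves coherent clusters instead of requiring the support to avoid them.

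Two questions remain open here. The first is whether eq. (5) can be improved to linear sparsity for arbitrary coefficients. The second is whether density $qN^{-o(1)}$ is attainable when $q$ is polynomially small.
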